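# Optimal Dependence Trees Are NP-Hard for Every Smooth f-Divergence Other Than Kullback's

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Chow–Liu algorithm finds the dependence tree closest to a given distribution in Kullback's divergence. Unless P = NP, this property singles out Kullback's divergence among the smooth f-divergences, those whose generator is strictly convex, differentiable, and of polynomial growth. For every smooth divergence that is not a multiple of Kullback's, including Lin's K divergence and the Jensen–Shannon divergence, it is NP-hard to find a tree within some constant factor greater than one of the optimum, even on binary variables. When each of the $n$ variables may take up to $n$ values, the problem for the Jensen–Shannon divergence or the variational distance is NP-hard within a factor $n^{1/(\log\log n)^{O(1)}}$. In that setting, even for a distribution at vanishing distance from a tree, it is NP-hard to find a Markov network of treewidth at most $n^{1/3}$ that is not almost singular to it.

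**Index Terms**—Dependence tree, Chow–Liu algorithm, f-divergence, Jensen–Shannon divergence, robust learning, hardness of approximation.

## I. Introduction

Chow and Liu [6] showed that the best approximation of a discrete distribution by a dependence tree, measured by Kullback's divergence $I$, is obtained from a maximum-weight spanning tree. However, $I$ can be large when the variational distance is small, so a few rare outcomes may dictate the choice of tree. Other criteria were therefore proposed for approximating distributions [16], [18]. This difficulty was also one of Lin's reasons for introducing the $K$ and Jensen–Shannon divergences [17], which the variational distance bounds from above. The question is whether the optimal tree can still be found once $I$ has been replaced.

In this correspondence we answer the question for all f-divergences with a strictly convex, differentiable generator of polynomial growth. Apart from the multiples of $I$, each of them leads to an NP-hard problem, which has no polynomial-time approximation scheme unless P = NP. Binary variables suffice. Kullback's divergence thus has a computational characterization, alongside axiomatic ones such as [15]. The characterization also separates $I$ from its reversal and from the symmetric divergence $J$.

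For Lin's measures and the variational distance we prove much more when the alphabets may grow with the number of variables. A distribution can be at vanishing distance from a tree, while every tree that can be found efficiently is almost as far from it as possible. Permitting Markov networks of polynomially large treewidth does not help.

This bears on robust learning. Trees can be learned efficiently when the model is correct or when misspecification is measured by $I$ [1], [10]. Robust guarantees are known for small marginals of tree Ising models [3], and for Bayesian networks of given structure under balance assumptions [4]. Without limits on computation, the minimum-distance method [23] attains a constant factor in variational distance, up to a small additive error, from polynomially many samples. Our second result shows that, unless NP = RP, no efficient learner that returns a tree has a dimension-independent guarantee on general alphabets.

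The known hardness results closest to ours keep $I$ and replace trees by paths [19], polytrees [9], or graphs of bounded treewidth [22]. Hardness under Hellinger misspecification is known for autoregressive models [14], [21]. We know of no earlier hardness result for the class of all dependence trees.

## II. Dependence Trees and Divergence Measures

Let $p$ and $q$ be distributions of $n\ge2$ discrete variables. For a convex function $f$ on $(0,\infty)$ with $f(1)=0$, Csiszár's f-divergence [7] is

$$D_f(p,q)=\sum_x\psi(p(x),q(x)),\qquad \psi(a,b)=b\,f(a/b).\tag{2.1}$$

Boundary values are defined by limits. In particular, $\psi(a,0)=af'(\infty)$, where $f'(\infty)=\lim_{t\to\infty}f(t)/t$. We write $\log$ for the logarithm to base 2.

The choice $f(t)=t\log t$ gives $I$. Lin's measures are

$$K(p,q)=I\Big(p,\frac{p+q}2\Big),\qquad JS(p,q)=\frac{K(p,q)+K(q,p)}2 .$$

Let $V=\sum_x|p(x)-q(x)|$ be the variational distance and $BC=\sum_x\sqrt{p(x)q(x)}$ the Bhattacharyya coefficient. Identity (3.9) and Theorems 3 and 8 of [17] give

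$$1-BC(p,q)\le JS(p,q)\le\tfrac12V(p,q)\le1.\tag{2.2}$$

We call $f$, and $D_f$, *smooth* if $f$ is strictly convex and differentiable and $|f(t)|\le C(t^C+t^{-C})$ for some $C$. Examples are $I$, its reversal, $J$, $K$, $JS$, the squared Hellinger distance, and $\chi^2$. The variational distance is not smooth.

Adding a multiple of $t-1$ to $f$ does not change $D_f$, so for smooth $f$ we always assume $f'(1)=0$. For $a>0$ and $b\ge0$, the function $\psi$ then has the following properties.

- It is homogeneous of degree one and continuous as a map into $[0,\infty]$.
- It vanishes exactly when $a=b$.
- It tends to infinity with $b$, uniformly for $a$ in compact subsets of $(0,\infty)$.

A *tree distribution* is one that can be written as

$$q(x)=\prod_{uv\in\tau}\Phi_{uv}(x_u,x_v),\qquad \Phi_{uv}\ge0,\tag{2.3}$$

for a spanning tree $\tau$ on the variables. This is equivalent to the usual product of conditional probabilities along a rooted tree. Let $\mathrm{OPT}_f(p)$ be the infimum of $D_f(p,q)$ over all tree distributions.

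For a fixed tree, the least value of $I(p,q)$ is a constant minus the sum of the mutual informations along its edges [6]. The Chow–Liu algorithm therefore needs only the pairwise marginals of $p$.

All our hard distributions have short descriptions, from which probabilities, pairwise marginals, and samples can be computed in polynomial time. An algorithm is required to return the graph of its approximation. The reductions read only that graph.

## III. Networks with Rare Events

We first describe distributions for which $\mathrm{OPT}_f$ is, to first order, a sum of local costs.

Fix $0<\alpha<1$ and a finite list of strictly positive functions of finitely many bits. The variables are binary and are of two kinds, *items* $z_v$ and *hubs* $y_s$. There are $N$ hubs. Hub $s$ has a set $\partial s$ of parent items and a function $R_s$ of those items, taken from the list.

The items are independent and equal 1 with probability $\alpha$. Their joint law is $\mu$, and $E$ denotes expectation under $\mu$. Given the items, the hubs are independent, with

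$$p(y_s=1\mid z)=\delta R_s(z),\qquad \delta=\theta/N,\tag{3.1}$$

where $\theta>0$ is small.

For $A\subseteq\partial s$, let $\mathcal L_A$ be the closed set of functions of the parents of $s$ that have the form $\phi_0\prod_{v\in A}\phi_v(z_v)$, with nonnegative factors. Define

$$g_s(A)=\min_{\Lambda\in\mathcal L_A}E\,\psi(R_s,\Lambda).\tag{3.2}$$

The minimum is attained, and it does not increase when $A$ is enlarged.

Call an edge between a hub and one of its parents a *network edge*. For a forest $F$ of network edges, let $A_s$ be the set of neighbors of $s$ in $F$, and put

$$W(F)=\sum_sg_s(A_s).$$

*Theorem 1:* Let $f$ be smooth.

a) For every forest $F$ of network edges there is a tree distribution $q$ with

$$D_f(p,q)\le\delta W(F)+o(\theta).\tag{3.3}$$

b) If $q$ is any tree distribution and $F$ is the set of network edges in its tree, then

$$D_f(p,q)\ge\delta W(F)-o(\theta).\tag{3.4}$$

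The error terms refer to $\theta\to0$ and depend only on $f$, $\alpha$, and the list. They do not depend on the size of the network.

*Proof:* Uniformly in $y$ and $z$,

$$p(y,z)=(1+O(\theta))\,\mu(z)\prod_{s:y_s=1}\delta R_s(z).\tag{3.5}$$

a) Fix $\xi>0$. By continuity, we can choose strictly positive $\Lambda_s\in\mathcal L_{A_s}$ that attain (3.2) to within $\xi$. Only finitely many different functions are needed. Set

$$q(y,z)=Z^{-1}\mu(z)\prod_{s:y_s=1}\delta\Lambda_s(z),\qquad Z=E\prod_s(1+\delta\Lambda_s)=1+O(\theta).$$

This distribution factorizes over any spanning tree containing $F$. We split the sum (2.1) according to the number $j$ of ones in $y$.

For $j=0$, we have $p/q=1+O(\theta)$. These terms contribute $o(\theta)$, since $f(1)=f'(1)=0$.

For $j=1$, homogeneity and continuity of $\psi$ bound the contribution by $\delta W(F)+\xi\theta+o(\theta)$.

For each $j\ge2$, the total $q$-mass is at most $(C\theta)^j$ and $p/q$ lies in $[C^{-j},C^j]$, for a constant $C$. By polynomial growth of $f$, these terms together contribute $O(\theta^2)$.

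Since $\xi$ is arbitrary, (3.3) follows.

b) Let $g_{\max}$ be the largest value of (3.2) over the list. We may assume that $D_f(p,q)\le g_{\max}\theta$, since otherwise (3.4) is immediate. Put $\rho(z)=q(0,z)/\mu(z)$. All terms of (2.1) are nonnegative, so those with $y=0$ give

$$E\,\psi(1+O(\theta),\rho)\le g_{\max}\theta .$$

Fix $0<\xi<1/2$. The function $\psi(a,b)$ has a positive lower bound on the region $|a-1|\le\xi/2$, $|b-1|\ge\xi$. Hence, for small $\theta$, the set $G=\{z:|\rho(z)-1|<\xi\}$ has $\mu(G)\ge1-\xi$.

Let $e_s$ be the value of $y$ in which only hub $s$ equals 1. Using (2.3), define

$$\Lambda_s(z)=\delta^{-1}\prod_{v:\,sv\in\tau}\frac{\Phi_{sv}(1,x_v)}{\Phi_{sv}(0,x_v)},$$

where $x_v=z_v$ for an item and $x_v=0$ for a hub. A quotient with zero denominator is read as zero. No denominator vanishes on $G$, so

$$q(e_s,z)=\delta\mu(z)\rho(z)\Lambda_s(z),\qquad z\in G.\tag{3.6}$$

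Moreover, $\Lambda_s$ belongs to $\mathcal L_{A_s}$ once the items outside $\partial s$ are fixed.

Let $d$ be the largest number of arguments of a function in the list. Put $T=g_{\max}\min(\alpha,1-\alpha)^{-d}$ and $\psi_T=\min(\psi,T)$. Then

$$E\,\psi_T(R_s,\Lambda_s)\ge g_s(A_s).\tag{3.7}$$

To see this, condition on the items outside $\partial s$. If no value of $\psi$ is truncated, (3.2) applies. Otherwise one truncated value alone contributes at least $g_{\max}$.

For $a$ in a compact subset of $(0,\infty)$, the function $\psi_T(a,b)$ is continuous and equals $T$ for all large $b$. Multiplying its arguments by factors within $\xi$ of 1 therefore changes it by at most some $\omega(\xi)$, where $\omega(\xi)\to0$ as $\xi\to0$. By (3.5)–(3.7), the terms of (2.1) with $y=e_s$ and $z\in G$ contribute at least

$$\delta\big(g_s(A_s)-\omega(\xi)-T\xi\big).$$

Summing over $s$ proves (3.4), since $\xi$ is arbitrary. □

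## IV. The Uniqueness of the Kullback Divergence

For Kullback's divergence, (3.2) is a constant plus a sum over the elements of $A$. For any other smooth divergence, the parents of a hub can be made to interact. Theorem 5 in the Appendix uses this to build a hub with exactly two favorable sets of neighbors. Such a hub can encode a binary choice.

*Theorem 2:* Let $D_f$ be smooth and not a multiple of $I$. There is a constant $\gamma>0$, depending only on $f$, for which the following problem is NP-hard. Given a strictly positive distribution $p$ of binary variables in the form (3.1), with at most seven parents per hub, find a tree distribution $q$ such that

$$D_f(p,q)\le(1+\gamma)\,\mathrm{OPT}_f(p).\tag{4.1}$$

*Proof:* We use Petrank's theorem on bounded three-dimensional matching [20]. An instance has $3m$ elements and $M$ triples, and each element lies in at most three triples. Thus $M\le3m$. For some absolute constant $\epsilon_0>0$, it is NP-hard to distinguish instances with $m$ disjoint triples from instances with at most $(1-\epsilon_0)m$ disjoint triples.

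Apply Theorem 5 with $\zeta=\epsilon_0/48$. It supplies $\alpha$, a function $R$ of seven bits, constants $c_0$ and $c\ge\eta>0$, and sets $A^0,A^1\subseteq\{1,\dots,7\}$ such that

$$\{1,2,3\}\subseteq A^1\setminus A^0,\qquad 4\in A^0\cap A^1 .\tag{4.2}$$

The cost $g$ associated with $R$ by (3.2) satisfies

$$\big|g(A)-c_0+c|A|\big|\le\zeta\eta\quad\text{for }A\in\{A^0,A^1\},\tag{4.3}$$

$$g(A)\ge c_0-c|A|+\eta-\zeta\eta\quad\text{for every other nonempty }A.\tag{4.4}$$

Construct a network with one root item, one item for each element, and three private items for each triple. Each triple receives a *main hub* with function $R$. Its parents 1, 2, 3 are the elements of the triple, parent 4 is the root, and parents 5, 6, 7 are its private items.

Each private item also receives a *link*. This is a hub whose parents are that item and the root, with function $w\,2^{z_1+z_2}$. A link has cost zero if both of its edges are kept. If exactly one is kept, its cost is $wg^*$ for a constant $g^*>0$, by symmetry and homogeneity. If neither is kept, its cost is at least $wg^*$. Choose a rational $w>0$ with $|wg^*-c|\le\zeta\eta$.

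There are $N=4M$ hubs. Put $W_0=Mc_0-c(3m+M)$.

Consider a forest $F$ of network edges. Joining an isolated main hub to the root creates no cycle and does not increase $W(F)$. It also does not change which hubs have neighbor set $A^1$. We may therefore assume that no main hub is isolated.

Let $k$ be the number of links that keep both edges. Replace each of these by a single edge and delete the other links. The result is a forest on $1+3m+4M$ vertices. It has $U+1$ components, where

$$U=3m+4M-k-\sum_{s\text{ main}}|A_s|.$$

Let $b$ be the number of main hubs with $A_s\notin\{A^0,A^1\}$. Summing (4.3), (4.4), and the costs of the other $3M-k$ links gives

$$W(F)\ge W_0+cU+\eta b-4M\zeta\eta .\tag{4.5}$$

Suppose that the instance has $m$ disjoint triples. Give their hubs the neighbor set $A^1$, and give all other main hubs $A^0$. Join every link to the root. Join it also to its private item when that item is not joined to its main hub. This is a spanning tree with $U=b=0$, and (4.3) gives

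$$\min_FW(F)\le W_0+4M\zeta\eta .\tag{4.6}$$

In any forest, the triples with $A_s=A^1$ are disjoint, because two of them sharing an element would close a cycle through the root. An element outside these triples is either isolated or adjacent to one of the $b$ exceptional hubs. If there are at most $(1-\epsilon_0)m$ such triples, it follows that $U+3b\ge3\epsilon_0m$. Hence $U+b\ge\epsilon_0M/3$.

Now take an instance with $m$ disjoint triples, and a tree distribution $q$ whose tree yields at most $(1-\epsilon_0)m$ triples in this way. By (4.5), (4.6), and $c\ge\eta$, its forest satisfies

$$W(F)\ge\min_{F'}W(F')+\eta\epsilon_0M/6 .$$

Theorem 1 then gives

$$D_f(p,q)\ge\mathrm{OPT}_f(p)+\frac{\eta\epsilon_0}{24}\,\theta-o(\theta),\qquad \mathrm{OPT}_f(p)\le C\theta,$$

where $C$ depends only on $f$. Fix a sufficiently small rational $\theta$, and take $\gamma=\eta\epsilon_0/(48C)$. Such a $q$ violates (4.1).

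Thus, whenever $m$ disjoint triples exist, any solution of (4.1) yields more than $(1-\epsilon_0)m$ of them. This distinguishes Petrank's two cases. The constants depend only on $f$, so the reduction runs in polynomial time. □

## V. The Jensen–Shannon Divergence on Large Alphabets

The Jensen–Shannon divergence is bounded, so spoiling many dependencies on one event costs little more than spoiling one. A good tree should therefore concentrate its errors on a common rare event. We show that finding such a tree is very hard.

A *Markov network* on a graph $H$ is a distribution in which any two nonadjacent variables are conditionally independent given all the others. Tree distributions are Markov networks of treewidth one. We say that $p$ is *$\epsilon$-nearly a tree* if it becomes a tree distribution when conditioned on some event of probability at least $1-\epsilon$.

*Theorem 3:* There is a constant $c_1$ with the following property. Let $\epsilon_n=n^{-1/(\log\log n)^{c_1}}$. For distributions $p$ of $n$ variables, each with at most $n$ values, it is NP-hard to distinguish these two cases.

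a) The distribution $p$ is $\epsilon_n$-nearly a tree.

b) Every Markov network $q$ of treewidth at most $n^{1/3}$ has $BC(p,q)\le\epsilon_n$.

Given that a) holds, it is NP-hard to find a Markov network of treewidth at most $n^{1/3}$ with $BC(p,q)>\epsilon_n$. A polynomial-time algorithm that finds one from samples of $p$, with probability at least $2/3$, would imply NP = RP.

*Proof:* Start with a Boolean formula of size $\nu$. Theorem 6 in the Appendix gives an integer $\Gamma\ge\nu^{1/(\log\log\nu)^{O(1)}}$, a prime $\ell$, an integer $1\le b\le\ell/\Gamma$, and $m$ groups of subsets $B_{j,1},\dots,B_{j,r}$ of $\mathbb Z_\ell$. If the formula is satisfiable, one set can be chosen from each group so that the union has size at most $b$. Otherwise every such union has size at least $\Gamma b$.

We first apply two-point sampling [5]. Put $t=\lceil\ell/(b\sqrt\Gamma)\rceil$, so that $t\le\ell$. For each *context* $s=(s_1,s_2)\in\mathbb Z_\ell^2$, let

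$$Z_s=\{s_1+is_2:0\le i<t\}.$$

For uniform $s$, the $t$ listed points are uniform and pairwise independent. The union bound and Chebyshev's inequality give, respectively,

$$|B|\le b\ \Longrightarrow\ \Pr(Z_s\cap B\ne\emptyset)\le tb/\ell\le2\Gamma^{-1/2},\tag{5.1}$$

$$|B|\ge\Gamma b\ \Longrightarrow\ \Pr(Z_s\cap B=\emptyset)\le\frac{\ell}{t|B|}\le\Gamma^{-1/2}.\tag{5.2}$$

Next we build a graph $G$ whose edges $e$ have labels $B_e\subseteq\mathbb Z_\ell$. Take $h$ disjoint paths, called *backbones*, each with $h-1$ vertices. Label their edges $\mathbb Z_\ell$. Join each pair of backbones by a new path of $r$ edges, using every backbone vertex as an endpoint exactly once.

Distribute these $\binom h2$ joining paths as evenly as possible among the $m$ groups. Label the edges of a path in group $j$ by $B_{j,1},\dots,B_{j,r}$. The graph has maximum degree three and $n=\binom h2(r+1)$ vertices. We can choose $h$ polynomial in $\nu$ so that

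$$n\ge\max(\nu,\ell^2\Gamma^3),\qquad \Big\lfloor\tbinom h2/m\Big\rfloor>h\,n^{1/3}.\tag{5.3}$$

The variables of $p$ are the vertices of $G$. Each holds a context and one symbol from $\{1,\dots,\Gamma\}$ for each incident edge. By (5.3), it has at most $n$ values.

To draw from $p$, choose a uniform context $s$ and give it to every variable. Call an edge $e$ *active* if $Z_s\cap B_e\ne\emptyset$. Independently for each edge, draw its two symbols uniformly, making them equal if the edge is active and independent otherwise.

Suppose that the formula is satisfiable. In each joining path, delete the edge corresponding to the set chosen from its group. The remaining edges form a forest. Condition $p$ on the event that no deleted edge is active. By (5.1), this event has probability at least $1-2\Gamma^{-1/2}$.

The conditioned distribution factorizes over any spanning tree containing the forest. Every tree edge forces its endpoints to have the same permitted context, and every forest edge also carries the law of its two symbols given that context. Thus $p$ is $2\Gamma^{-1/2}$-nearly a tree.

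Now let $q$ be a Markov network on a graph $H$ of treewidth at most $n^{1/3}$. Let $B$ be the union of the labels of the edges of $G$ missing from $H$. We claim that $B$ contains a set from every group.

This is clear if a backbone edge is missing. Otherwise, contracting the backbones and the intact joining paths gives a minor of $H$ with $h$ vertices and one edge for each intact path. This minor has treewidth at most $n^{1/3}$, and hence at most $hn^{1/3}$ edges. By (5.3), each group has a path that is not intact, which proves the claim.

It remains to bound $BC(p,q)$ when $|B|\ge\Gamma b$. Let $X_s$ be the event that all variables hold context $s$. Write $p_s$ and $q_s$ for the distributions conditioned on $X_s$, ignoring contexts with $q(X_s)=0$.

If $Z_s$ meets $B$, some active edge $uv$ is missing from $H$. Since $X_s$ is a product set, $x_u$ and $x_v$ remain conditionally independent under $q_s$ given the other variables $x'$. Let $a_{x'}$ and $a'_{x'}$ be the conditional laws of the two symbols of that edge. Under $p_s$, those symbols are equal, uniform, and independent of $x'$. Discarding information cannot decrease $BC$, so

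$$BC(p_s,q_s)\le\sum_{x'}\sqrt{p_s(x')q_s(x')}\;\sum_{i=1}^{\Gamma}\sqrt{\Gamma^{-1}a_{x'}(i)a'_{x'}(i)}\le\Gamma^{-1/2}.$$

By (5.2), at most a fraction $\Gamma^{-1/2}$ of the contexts have $Z_s\cap B=\emptyset$. The Cauchy inequality now gives

$$BC(p,q)=\sum_s\sqrt{\ell^{-2}q(X_s)}\;BC(p_s,q_s)\le\big(\Gamma^{-1/2}+\Gamma^{-1}\big)^{1/2}.\tag{5.4}$$

Since $\nu\le n\le\nu^{O(1)}$, both this bound and $2\Gamma^{-1/2}$ are at most $\epsilon_n$ for a suitable $c_1$ and all large $\nu$. A satisfiable formula therefore gives case a). An unsatisfiable formula forces $|B|\ge\Gamma b$ and gives case b).

Finally, the graph of any admissible network with $BC(p,q)>\epsilon_n$ yields a set $B$ that contains a member of every group and has size less than $\Gamma b$. These two properties can be checked in polynomial time, and together they certify satisfiability. Since $p$ can be sampled efficiently, the last two assertions follow. □

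*Theorem 4:* Let $f$ be convex and not affine, with $f(1)=0$ and $f'(\infty)<\infty$. There is a constant $c_2$ such that, for $n$ variables with at most $n$ values each, it is NP-hard to find a tree distribution within a factor $n^{1/(\log\log n)^{c_2}}$ of $\mathrm{OPT}_f(p)$. This applies to $K$, $JS$, $V$, the squared Hellinger distance, and the reversal of $I$.

*Proof:* If $q$ is obtained by conditioning $p$ on an event of probability $1-\epsilon$, then

$$D_f(p,q)=f(1-\epsilon)+\epsilon f'(\infty)=O(\epsilon).$$

Hence $\mathrm{OPT}_f(p)=O(\epsilon_n)$ in case a) of Theorem 3.

If $BC(p,q)\le\epsilon_n$, the event $\{x:p(x)>q(x)\}$ has probability at least $1-\epsilon_n$ under $p$ and at most $\epsilon_n$ under $q$. The divergence of two mutually singular distributions is $f(0)+f'(\infty)>0$. Data processing and lower semicontinuity therefore bound $D_f(p,q)$ below by a positive constant for large $n$.

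An approximation factor $o(1/\epsilon_n)$ would thus produce a tree with $BC(p,q)>\epsilon_n$ in case a). By Theorem 3, any $c_2>c_1$ suffices. □

By (2.2), the two cases of Theorem 3 have optimal Jensen–Shannon divergence at most $\epsilon_n$ and at least $1-\epsilon_n$. They lie at opposite ends of its range.

For comparison, a standard smoothing argument bounds the loss of the Chow–Liu tree. Suppose that some tree distribution has $JS\le\epsilon$, where $0<\epsilon\le1$ and the alphabets have size at most $n$. Mixing each of its conditionals with the uniform law, with weight $\epsilon/n$, gives a tree distribution $q'\ge(\epsilon/n^2)^n$ with $1-BC(p,q')\le4\epsilon$. The inequality

$$I(p,q')\le C\,\big(1-BC(p,q')\big)\Big(1+\log\max_x\frac{p(x)}{q'(x)}\Big)$$

of [2], together with $JS\le I/2$, shows that the Chow–Liu tree has $JS=O(\epsilon n\log(n/\epsilon))$. Theorem 4 shows that, unless P = NP, no efficient method can replace the factor $n$ by a constant or by a power of $\log n$.

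## VI. Conclusion

Unless P = NP, the multiples of Kullback's divergence are the only smooth f-divergences for which optimal dependence trees can be computed efficiently, even on binary variables. For Lin's measures on large alphabets, the boundedness that makes them insensitive to rare events also makes the best tree hard to approximate within an almost polynomial factor.

The constant in Theorem 2 may be very close to one, and Theorem 3 needs growing alphabets. We have not decided whether some larger constant factor is attainable for the Jensen–Shannon divergence on arbitrary binary distributions. Theorem 3 also does not cover learners whose output is not a Markov network of the stated treewidth.

## Appendix

*Theorem 5:* Let $D_f$ be smooth and not a multiple of $I$, and let $\zeta>0$. There exist a rational $\alpha\in(0,1)$, a positive rational-valued function $R$ on $\{0,1\}^7$, constants $c_0$ and $c\ge\eta>0$, and sets $A^0,A^1$ that satisfy (4.2)–(4.4).

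*Proof:* We start from a symmetric function and perturb it. The effect on the minimum is computed as in Danskin's theorem [8].

There are positive rationals $t$ and $r\ne1$ such that

$$\Delta=f'(t)-2f'(t/r)+f'(t/r^2)\ne0.\tag{A.1}$$

Otherwise the continuous function $u\mapsto f'(e^u)$ would have vanishing second differences and would be affine. Since $f(1)=f'(1)=0$, the function $f$ would then be a multiple of $t\ln t-t+1$, contrary to the hypothesis.

Let $R_0(z)$ equal $1$, $r$, or $t$ according as $z$ has no ones, exactly one, or at least two. For $A\subseteq\{1,\dots,7\}$ with indicator vector $x$, put

$$\Lambda_A(z)=\prod_{i\in A}r^{z_i}.$$

For a real function $\varphi$ on $\{0,1\}^7$, define

$$S_\varphi(A)=\sum_z\varphi(z)\,f'\big(R_0(z)/\Lambda_A(z)\big).\tag{A.2}$$

Let $e_i$ be the $i$th unit vector. The coefficient of $\varphi(e_i)$ in (A.2) is $f'(r)(1-x_i)$, and $f'(r)\ne0$. For $i\ne j$, the coefficient of $\varphi(e_i+e_j)$ is $f'(tr^{-x_i-x_j})$, which equals $\Delta x_ix_j$ plus an affine function of $x$. Consequently, $S_\varphi$ can be any quadratic polynomial in $x$, up to an additive constant.

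For each pair of integers $1\le d_0\le4\le d_1\le7$, put

$$A^0=\{4,\dots,d_0+3\},\qquad A^1=\{1,\dots,d_1\}.$$

These sets have sizes $d_0$ and $d_1$ and satisfy (4.2). Let $x^0$ and $x^1$ be their indicator vectors. The quadratic polynomial

$$\pi(A)=\sum_{i=1}^7\big(x_i-x_1x_i^1-(1-x_1)x_i^0\big)^2$$

vanishes at $A^0$ and $A^1$ and is at least 1 elsewhere. For each of the finitely many pairs $(d_0,d_1)$, fix a rational-valued $\varphi$ and a constant $\kappa$ such that

$$\big|S_\varphi(A)-\pi(A)+|A|-\kappa\big|\le\zeta/2\quad\text{for all }A.\tag{A.3}$$

Choose open neighborhoods of $R_0$ and of each $\Lambda_A$, consisting of positive functions. Take them so small that, for all the chosen $\varphi$, replacing $R_0$ and $\Lambda_A$ by members of these neighborhoods changes (A.2) by at most $\zeta/2$. Nothing so far depends on $\alpha$.

We claim that, as $\alpha\to0$, every minimizer $\Lambda$ of $E\psi(R_0,\Lambda)$ over $\mathcal L_A$ tends to $\Lambda_A$. The cost of $\Lambda_A$ is $O(\alpha)$. Hence $\psi(1,\Lambda(0))=O(\alpha)$, and $\lambda_0=\Lambda(0)$ tends to 1. We may then write $\Lambda(z)=\lambda_0\prod_{i\in A}\lambda_i^{z_i}$.

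The functions $\Lambda$ and $\lambda_0\Lambda_A$ agree at $0$ and at $e_i$ for $i\notin A$. Comparing their costs gives

$$\sum_{i\in A}\psi(r,\lambda_0\lambda_i)\le|A|\,\psi(r,\lambda_0r)+O(\alpha).$$

The right side tends to zero, so $\lambda_i\to r$. This proves the claim. Fix a rational $\alpha$ so small that all minimizers lie in the chosen neighborhoods.

By symmetry, the minimum cost for $R_0$ has the form $G(|A|)$, where $G$ is nonincreasing. Take a linear piece of the lower convex envelope of $G(1),\dots,G(7)$ whose interval $[d_0,d_1]$ contains 4. There are then constants $c_0'$ and $c'\ge0$ such that

$$G(d)\ge c_0'-c'd\quad(1\le d\le7),\tag{A.4}$$

with equality at $d_0$ and $d_1$. Use the sets $A^0,A^1$, the function $\varphi$, and the constant $\kappa$ belonging to this pair. For a small rational $\eta>0$, put

$$R(z)=R_0(z)+\eta\,\varphi(z)/\mu(z).$$

As $\eta\to0$, the minimizers for $R$ stay bounded. By continuity, their limit points are minimizers for $R_0$. Thus, for small $\eta$, they also lie in the chosen neighborhoods.

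For any $\Lambda$ in the neighborhood of $\Lambda_A$, the mean value theorem gives

$$E\psi(R,\Lambda)-E\psi(R_0,\Lambda)=\eta\sum_z\varphi(z)f'\big(\tilde R(z)/\Lambda(z)\big),$$

where $\tilde R$ lies between $R_0$ and $R$. For small $\eta$, this is within $\zeta\eta/2$ of $\eta S_\varphi(A)$. Apply this once to a minimizer for $R$ and once to a minimizer for $R_0$. Together with (A.3), this yields

$$\big|g(A)-G(|A|)-\eta\,(\pi(A)-|A|+\kappa)\big|\le\zeta\eta .$$

By (A.4), conditions (4.3) and (4.4) hold with $c_0=c_0'+\eta\kappa$ and $c=c'+\eta$. □

The next theorem is the list argument of Dinur and Safra [12], applied to the proof system of [11] as in [13]. We include it in the form needed above.

*Theorem 6:* From a Boolean formula of sufficiently large size $\nu$, one can compute in polynomial time an integer $\Gamma\ge\nu^{1/(\log\log\nu)^{O(1)}}$, a prime $\ell\le\nu^{O(1)}$, an integer $1\le b\le\ell/\Gamma$, and sets $B_{j,i}\subseteq\mathbb Z_\ell$ for $1\le j\le m$ and $1\le i\le r$, with the following properties. If the formula is satisfiable, then $|\bigcup_jB_{j,i_j}|\le b$ for some $i_1,\dots,i_m$. Otherwise every such union has size at least $\Gamma b$.

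*Proof:* Dinur, Harsha, and Kindler [11] give a polynomial-time reduction to $m$ constraints, each on $D\le(\log\log\nu)^{O(1)}$ variables over an alphabet $\Sigma$, where $|\Sigma|^D\le\nu^{O(1)}$. If the formula is satisfiable, all constraints can be satisfied. Otherwise no assignment satisfies more than a fraction $\nu^{-\beta}$ of them, where $\beta>0$ is an absolute constant.

Put $\Gamma=\lfloor\nu^{\beta/D}\rfloor$ and $b=mD$. Choose a prime $\ell\ge b\max(|\Sigma|,\Gamma)$ of polynomial size. Identify the triples $(j,k,a)$, for $j\le m$, $k\le D$, and $a\in\Sigma$, with distinct elements of $\mathbb Z_\ell$. Let $v_{jk}$ be the $k$th variable of constraint $j$.

Group $j$ has one set for each satisfying assignment $\sigma$ of constraint $j$. This set consists of all triples $(j',k,a)$ such that $\sigma$ assigns the value $a$ to $v_{j'k}$. Pad the groups to a common size $r\ge2$ with copies of $\mathbb Z_\ell$.

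An assignment satisfying all constraints selects sets whose union has exactly $mD=b$ elements.

Suppose now that the formula is unsatisfiable. A choice that uses a padding set has a union of size $\ell\ge\Gamma b$. For any other choice, let $L(v)$ be the set of values that the chosen assignments give to $v$. The union has size $\bar Lb$, where $\bar L$ is the average of $|L(v_{jk})|$ over $j$ and $k$.

Give each variable an independent uniform value from its list. By the inequality of the arithmetic and geometric means and Jensen's inequality, the expected fraction of satisfied constraints is at least

$$\frac1m\sum_{j=1}^m\prod_{k=1}^D\frac1{|L(v_{jk})|}\ge\bar L^{-D}.$$

Therefore $\bar L^{-D}\le\nu^{-\beta}$, and $\bar L\ge\Gamma$. □
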